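\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}

\title{The Minimax Regret of Safe Online Convex Optimization\\ with Multi-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of never violating an unknown constraint in online convex optimization. In the model of Hutchinson and Alizadeh, the constraint is smooth and strongly convex with condition number $\kappa$, and the player sees cost and constraint values at $d+1$ points per round. Their regret bound is $\Oc(d\sqrt T+\sqrt{d\kappa T})$. We show that, in every dimension, the minimax regret is $\Theta(\min\{T,\sqrt T+\sqrt\kappa\})$. The price of safety is therefore paid only once: our deterministic algorithm attains the classical bound for gradient descent with a known constraint, including its leading constant, plus a term independent of the horizon. It uses Nesterov acceleration on the constraint, with momentum and step size controlled by Lagrange multipliers. Strong convexity is essential for this. Without it, we show that the dimension-free minimax regret is $\Theta(\min\{T,\sqrt T+(\chi T)^{1/3}\})$, where $\chi$ is the normalized ratio of smoothness to Slater margin. We also obtain additive guarantees for strongly convex costs and for two-point feedback.
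\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player repeatedly commits to an action and then pays a convex cost chosen by an adversary \cite{zink}. If the feasible set is known and has diameter $D$, and the cost gradients are bounded by $G$, online gradient descent has regret at most $GD\sqrt T$. When the actions are applied to a physical system, however, the feasible set may have to be learned from measurements, and each measurement must itself be feasible. The basic question is how much additional regret this causes.

Hutchinson and Alizadeh \cite{multi} study this problem for an $L$-smooth, $M$-strongly convex constraint observed only through its values at $d+1$ played points per round. With $\kappa=L/M$, their algorithm is always feasible and has regret at most
\[
2GD\sqrt{d(d/4+\kappa-1)T}+1 .
\]
They investigate the resulting ``price of safety'' numerically and ask whether fewer points suffice. The factors of $d$ can be removed by clipping the gradient estimates, but an order $\sqrt{\kappa T}$ term remains even with exact gradients. It arises because the played action is only guaranteed to close a $1/\kappa$ fraction of its distance to a low-regret iterate in each round.

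We show that the price of safety is additive, and we find its exact order. Our algorithm is always feasible and satisfies
\[
R_T\le GD\big(\sqrt T+66\sqrt\kappa\big)
\]
(Theorem~\ref{thm:main}). Conversely, every safe player has regret $\Omega(GD\min\{T,\sqrt T+\sqrt\kappa\})$, even with randomization, gradients and arbitrarily many points per round (Theorem~\ref{thm:low}). Thus the unknown constraint leaves the order of the regret unchanged exactly when $\kappa=\Oc(T)$. Table~\ref{tab} lists our results.

Two ideas give the upper bound. First, the player follows the low-regret iterate with an accelerated scheme whose delay grows only when the constraint has a positive multiplier. Second, each such multiplier adds strong convexity to the Lagrangian, which allows a permanent decrease of the step size. The rounds in which the constraint is costly thereby make all later rounds cheaper, and their total cost telescopes.

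\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Constraint & Costs & Points & Regret & Lower bound\\
\hline
strongly convex & convex & $d+1$ & $d\sqrt T+\sqrt{d\kappa T}$ \cite{multi} & \\
strongly convex & convex & $d+1$ & $\sqrt T+\sqrt\kappa$ & matching, every $d$\\
strongly convex & strongly convex & $d+1$ & $\log T+\sqrt\kappa$ & \\
convex & convex & $d+1$ & $\sqrt T+(\chi T)^{1/3}$ & matching, large $d$\\
strongly convex & convex, oblivious & $2\le k\le d$ & $\sqrt{dT/k}+(d/k)\sqrt\kappa$ & see Section~\ref{sec:few}\\
\hline
\end{tabular}
\caption{Orders of regret with no violation of an unknown smooth constraint. All rows after the first are proved here. Each bound can also be capped at $T$.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest works are \cite{multi} and its first-order predecessor \cite{first}. We take from them the use of quadratic lower and upper models of the constraint, with a played iterate that follows an optimistic one. Polyak feasibility steps \cite{polyak} handle nonsmooth constraints under first-order feedback, with a conditioning factor that multiplies $\sqrt T$. Noisy linear constraints are treated in \cite{chaud,linear}, and safe optimization of a fixed cost in \cite{usm}. Tightening a constraint to obtain feasibility is a standard device \cite{mahdavi}.

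Projection-free OCO also limits access to the feasible set. With a separation oracle, Mhammedi \cite{mham} obtains $\tilde\Oc(\sqrt{dT})$ regret plus an additive term depending on the asphericity of the set. That oracle may be called at infeasible points. Sharp trade-offs for linear optimization oracles are given in \cite{agg}.

Several of our tools come from offline optimization. The three-sequence form of acceleration appears in \cite{at}, and Lan \cite{lan} combines it with level sets of lower models. Steps that leave the current point unchanged are familiar from bundle methods \cite{kiwiel}. Quadratic upper models are used for feasibility in \cite{balls}, and strong convexity supplied by multipliers is used in \cite{lindeng}. In online learning, step sizes adapt to accumulated curvature in \cite{bhr}, and curvature of a known feasible set gives fast rates in \cite{huang}. The multi-point model is due to \cite{adx}. Our high-dimensional lower bounds use Nesterov's chain \cite{nest} with dead zones, as in \cite{ws}. Related lower bounds for deterministic offline methods with exact values appear in \cite{kerger,peng}.

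\section{Preliminaries}

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\Bb$ for its unit ball, $e_i$ for the coordinate vectors, $\Pi$ for projection, and $[a]_+=\max\{a,0\}$. A differentiable function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. It is \emph{$M$-strongly convex} if it remains convex after subtracting $\frac M2\|x\|^2$. The symbols $\Oc,\Omega,\Theta$ hide only absolute constants.

We often use the following \emph{three-point inequality}. If $z$ minimizes an $H$-strongly convex function $\phi$ over a convex set, then $\phi(z)+\frac H2\|u-z\|^2\le\phi(u)$ for all $u$ in that set.

\subsection{Problem Setup}

The action set $\Xc\subseteq\Rb^d$ is closed, convex and known. The convex constraint $g$ is fixed and unknown, and the feasible set is $\Yc=\{x\in\Xc:g(x)\le0\}$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item the player selects $x_{t,1},\dots,x_{t,k}\in\Xc$;
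\item the adversary, having seen these points, selects a convex cost $f_t$;
\item the player receives $f_t(x_{t,i})$ and $g(x_{t,i})$ for $i=1,\dots,k$.
\end{enumerate}
Unless stated otherwise, $k=d+1$. A player is \emph{safe} if, on every instance, all played points lie in $\Yc$ almost surely. The regret is
\[
R_T=\sum_{t=1}^T\frac1k\sum_{i=1}^kf_t(x_{t,i})-\sum_{t=1}^Tf_t(x_*),\qquad x_*\in\argmin_{x\in\Yc}\sum_{t=1}^Tf_t(x).
\]

\subsection{Assumptions}

The player knows $T$ and the constants below. The model of \cite{multi} is the case $\mu=0$, $M>0$.

\begin{assumption}[Costs]\label{a1}
Each $f_t$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$, and $\|\nabla f_t\|\le G$ on $\Xc$.
\end{assumption}
\begin{assumption}[Action set]
The diameter of $\Xc$ is at most $D$.
\end{assumption}
\begin{assumption}[Constraint]
The function $g$ is $L$-smooth and $M$-strongly convex, where $0\le M<L$.
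\end{assumption}
\begin{assumption}[Starting point]\label{a4}
There are $\epsilon,r>0$ with $g(0)\le-\epsilon$ and $r\Bb\subseteq\Yc$.
\end{assumption}

These assumptions are in force throughout. We put $\chi=LD^2/\epsilon$, and $\kappa=L/M$ when $M>0$. Every player satisfies $|R_T|\le GDT$.

\section{Proposed Algorithm}\label{sec:alg}

We first explain how one round of feedback yields a local model. We then give the main loop, its safety guarantee, and a warm start. The proofs are in Appendix~\ref{apx:alg}.

\subsection{Gradient Estimation}

To \emph{probe} a point $y\in\Yc$ with tolerance $\omega>0$, set
\[
\alpha=\min\Big\{\frac{\omega}{6\sqrt dLD^2},\ \frac{G}{T(G+2\sqrt dLD)}\Big\},\qquad y'=(1-\alpha)y,\qquad\delta=\alpha r,
\]
and play $y',y'+\delta e_1,\dots,y'+\delta e_d$. For $\phi\in\{f_t,g\}$, let $\tilde\nabla\phi=\delta^{-1}\sum_i(\phi(y'+\delta e_i)-\phi(y'))e_i$. The probe returns a vector and an affine function,
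\[
\ell=\Pi_{G\Bb}(\tilde\nabla f_t),\qquad m(x)=g(y')+\tilde\nabla g^\top(x-y')-\omega/2 .
\]

\begin{proposition}[Properties of a probe]\label{prop:probe}
If $y\in\Yc$, then all $d+1$ points lie in $\Yc$, and for every $u\in\Xc$,
\begin{gather}
m(u)+\tfrac M2\|u-y\|^2\le g(u)\le m(u)+\tfrac L2\|u-y\|^2+\omega,\label{eq:model}\\
\frac1k\sum_if_t(x_{t,i})-f_t(u)\le\ell^\top(y-u)-\tfrac\mu2\|y-u\|^2+\frac{GD}T.\label{eq:lin}
\end{gather}
\end{proposition}

\subsection{Adaptive Acceleration}

Algorithm 1 maintains an optimistic iterate $z_t$, which need not be feasible, and a feasible \emph{anchor} $x_t$ with a certified value $v_t\ge g(x_t)$. It probes the point a fraction $1/\tau_t$ of the way from the anchor to $z_t$. We call $\tau_t\ge1$ the \emph{delay}. When $\tau_t=1$, the algorithm probes $z_t$ itself.

\begin{figure}[t]
\hrule\smallskip
\noindent\textbf{Algorithm 1: Accelerated Safe Online Gradient Descent}
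\smallskip\hrule\smallskip
\noindent\textbf{Input:} $x_1\in\Xc$, $v_1$ and $\eta_1>0$ satisfying
\begin{equation}\label{eq:init}
g(x_1)\le v_1\le-116L\eta_1^2G^2,\qquad\mu\eta_1\le1/36 .
\end{equation}
Set $z_1=x_1$ and $\tau_1=1$. For $t=1,2,\dots$:
\begin{enumerate}
\item Set $\sigma_t=L\eta_t^2G^2$, $\ \omega_t=\sigma_t/(2\tau_t)$ and $y_t=x_t+(z_t-x_t)/\tau_t$.
\item Probe $y_t$ with tolerance $\omega_t$ to get $\ell_t,m_t$. Let $h_t(z)=m_t(z)+\frac M2\|z-y_t\|^2+125\sigma_t$.
\item Compute the following minimizer and its multiplier $\pi_t\in[0,1]$:
\[
z_{t+1}=\argmin_{z\in\Xc}\ \ell_t^\top z+\frac\mu2\|z-y_t\|^2+\frac{\|z-z_t\|^2}{2\eta_t}+\frac{\tau_t}{L\eta_t}[h_t(z)]_+ .
\]
\item Set $v'_t=(1-\frac1{\tau_t})v_t+\frac1{\tau_t}m_t(z_{t+1})+\frac L{2\tau_t^2}\|z_{t+1}-z_t\|^2+\omega_t$.
\item If $v'_t\le-116\sigma_t$, \emph{move}: $x_{t+1}=x_t+(z_{t+1}-x_t)/\tau_t$, $\ v_{t+1}=v'_t$, $\ \tau_{t+1}=\max\{1,\tau_t-\frac12\}$.

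Otherwise \emph{stay}: $x_{t+1}=x_t$, $\ v_{t+1}=v_t$, $\ \tau_{t+1}=\tau_t+\pi_t$.
\item Set $\eta_{t+1}=\eta_t/\gamma_t$, where $\gamma_t=\sqrt{1+\mu\eta_t+\pi_t\tau_tM/L}$.
\end{enumerate}
\hrule
\end{figure}

The multiplier in step 3 is given by the optimality conditions. It is a number $\pi_t\in[0,1]$ such that $\pi_th_t(z_{t+1})=[h_t(z_{t+1})]_+$ and $z_{t+1}$ remains the minimizer when $[h_t]_+$ is replaced by $\pi_th_t$. For a fixed multiplier, the minimization is a projection onto the known set $\Xc$, so step 3 needs only a scalar search. We write
\[
\lambda_t=\frac{\pi_t\tau_t}{L\eta_t}
\]
for the weight placed on the constraint in round $t$.

\subsection{Validity and Safety Guarantee}

Although step 5 tests only the anchor, the probed points are also feasible. The reason is an energy bound that couples the slack of the anchor with its distance from $z_t$.

\begin{proposition}[Safety]\label{prop:safe}
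Suppose \eqref{eq:init} holds. For any vectors $\ell_t$ of norm at most $G$ and any affine models satisfying \eqref{eq:model}, Algorithm 1 satisfies, for all $t$,
\[
y_t\in\Yc,\qquad\|z_t-y_t\|\le6(\tau_t-1)\eta_tG,\qquad\|y_{t+1}-y_t\|\le13\eta_tG .
\]
\end{proposition}

Condition \eqref{eq:init} requires slack at $x_1$, while $\epsilon$ may be arbitrarily small. When $M>0$, we create this slack with a \emph{warm start} that runs accelerated descent on $g$. Put $\theta=\kappa^{-1/2}$, $N_0=\lceil4\sqrt\kappa\rceil$, $\omega=\epsilon/N_0$, $\bar x_0=\bar z_0=0$ and $\bar v_0=-\epsilon$. For $j=0,\dots,N_0-1$, probe $\bar y_j=(1-\theta)\bar x_j+\theta\bar z_j$ with tolerance $\omega$ to get $\bar m_j$, and set
\begin{align*}
\bar z_{j+1}&=\argmin_{z\in\Xc}\ \bar m_j(z)+\tfrac{L\theta}2\|z-\bar z_j\|^2,\qquad\bar x_{j+1}=(1-\theta)\bar x_j+\theta\bar z_{j+1},\\
\bar v_{j+1}&=(1-\theta)\bar v_j+\theta\bar m_j(\bar z_{j+1})+\tfrac{L\theta^2}2\|\bar z_{j+1}-\bar z_j\|^2+\omega .
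\end{align*}
Return as $(x_1,v_1)$ the pair $(\bar x_j,\bar v_j)$ with the smallest $\bar v_j$.

\begin{proposition}[Warm start]\label{prop:warm}
The warm start probes only points of $\Yc$. Its output satisfies $g(x_1)\le v_1<0$, and the diameter of $\Yc$ is at most $\hat D:=\min\{D,4\sqrt{|v_1|/M}\}$.
\end{proposition}

\section{Regret Analysis}\label{sec:reg}

Our main guarantee does not depend on $d$, $\epsilon$ or $r$. The full proofs for this section are in Appendix~\ref{apx:reg}.

\begin{theorem}\label{thm:main}
Let $M>0$. Run the warm start and then Algorithm 1, stopping after $T$ rounds in total. With either step size below, all played points lie in $\Yc$.
\begin{enumerate}
\item[(a)] If $\mu=0$ and $\eta_1=\hat D/(G\sqrt{T+3600\kappa})$, then
\[
R_T\le GD\sqrt T+66\,GD\sqrt\kappa .
\]
\item[(b)] If $\mu>0$ and $\eta_1=\min\{\hat D/(60G\sqrt\kappa),\,1/(36\mu)\}$, then
\[
R_T\le\frac{3G^2}{2\mu}\log(T+1)+71\,GD\sqrt\kappa .
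\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
Compared with gradient descent on a known set, there are two extra costs in each round. Tightening the constraint costs $125\lambda_t\sigma_t$, and probing $y_t$ instead of $z_t$ costs at most $6(\tau_t-1)\eta_tG^2$. The delay rises only through multipliers, so the total of the second cost can be charged to the first. Finally, $\lambda_t\sigma_t=\pi_t\tau_t\eta_tG^2$, while the same round shrinks $\eta_t$ by a relative amount of about $\pi_t\tau_t/\kappa$. The extra costs therefore sum to $\Oc(\kappa\eta_1G^2)$, whatever the horizon.

\subsection{Supporting Lemmas}

The first lemma charges the delay to the multipliers. It also holds for $M=0$.

\begin{lemma}\label{lem:master}
Under the conditions of Proposition~\ref{prop:safe}, for every $u\in\Xc$ and every number of rounds $S$,
\[
\sum_{t=1}^S\Big(\ell_t^\top(y_t-u)-\frac\mu2\|y_t-u\|^2\Big)\le\frac{\|x_1-u\|^2}{2\eta_1}+\frac{G^2}2\sum_{t=1}^S\eta_t+\sum_{t=1}^S\lambda_t\big(g(u)+143\sigma_t\big).
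\]
\end{lemma}

The second bounds the total charge.

\begin{lemma}\label{lem:budget}
If $M>0$, then $\sum_{t=1}^S\lambda_t\sigma_t\le12\kappa\eta_1G^2$ for every $S$.
\end{lemma}

\section{The Price of Safety}\label{sec:price}

We now show that Theorem~\ref{thm:main}(a) is optimal, and then examine its dependence on strong convexity and on the number of points. Throughout this section $\mu=0$. Each lower bound uses a Euclidean ball of diameter $D$ and linear costs fixed in advance. The proofs are in Appendix~\ref{apx:price}.

\subsection{Impact of the Unknown Constraint}

A safe player must advance slowly, since the constraint could begin to rise just past the region she has visited.

\begin{theorem}\label{thm:low}
For all $d,k,T\ge1$ and $\kappa>1$, every safe player has an instance on which
\[
\Eb R_T=\Omega\big(GD\min\{T,\sqrt T+\sqrt\kappa\}\big).
\]
This remains true if the player also sees gradients at the played points and is only required, on each instance, to avoid all violations with probability $3/4$.
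\end{theorem}

Together with Theorem~\ref{thm:main}(a) and $R_T\le GDT$, this shows that the minimax regret in the model of \cite{multi} is $\Theta(GD\min\{T,\sqrt T+\sqrt\kappa\})$ for all $d$, $T$ and $\kappa$.

\subsection{Impact of Strong Convexity}

For $M=0$, the natural condition number is $\chi=LD^2/\epsilon$. One might expect the rate $\sqrt T+\sqrt\chi$, but this is false.

\begin{theorem}\label{thm:cvx}
Let $M=0$.
\begin{enumerate}
\item[(a)] In every dimension, there is a deterministic safe player with $k=d+1$ and
\[
R_T\le GD\big(\sqrt T+7(\chi T)^{1/3}+1\big).
\]
\item[(b)] There is an absolute constant $C$ such that, if $d\ge C(T+\chi^2\log(2kT))$, every safe player has an instance with
\[
\Eb R_T=\Omega\big(GD\min\{T,\sqrt T+(\chi T)^{1/3}\}\big).
\]
\end{enumerate}
\end{theorem}

For example, when the condition number equals $T$, the dimension-free minimax regret is of order $\sqrt T$ with strong convexity and $T^{2/3}$ without it.

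\subsection{Impact of the Number of Points}\label{sec:few}

A probe can be spread over several rounds. This shows that two points suffice with no weakening of the safety requirement, which addresses a question in \cite{multi}.

\begin{theorem}\label{thm:few}
Let $M>0$ and $k\le d$. In each of the following cases there is a safe player with
\[
\Eb R_T=\Oc\Big(GD\Big(\sqrt{dT/k}+\frac dk\sqrt\kappa\Big)\Big).
\]
\begin{enumerate}
\item[(a)] $k\ge2$, only values are observed, and the costs are fixed in advance.
\item[(b)] $k\ge1$ and $\nabla f_t(x_{t,1})$ is also observed. Here the player is deterministic.
\end{enumerate}
\end{theorem}

For $k=2$, the leading term in (a) is the optimal order even with a known constraint \cite{duchi}. For deterministic players, the additive term must indeed grow as feedback is reduced. In particular, (b) is tight for $T\le d\kappa/k$ under the following conditions.

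\begin{proposition}\label{prop:fewlow}
Let $\kappa\ge65$, $k\le d/2$ and $d\ge C\kappa^{3/2}\log\kappa$, for a suitable absolute constant $C$. Every deterministic safe player, even one who knows the costs in advance, has an instance with $R_T=\Omega(GD\min\{T,(d/k)\sqrt\kappa\})$.
\end{proposition}

\section{Conclusion}

With $d+1$ exact values per round, an unknown smooth and strongly convex constraint adds a one-time cost of order $GD\sqrt\kappa$ to the regret, and this order is optimal. Without strong convexity, the dimension-free rate contains the term $GD(\chi T)^{1/3}$ instead. We have not determined the rate for $M=0$ in low dimension, or the best additive term for randomized players with $k\le d$. It would also be useful to know how much measurement noise the additive guarantee can tolerate.

\begin{thebibliography}{99}\small
\bibitem{adx} A. Agarwal, O. Dekel and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
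\bibitem{agg} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem{balls} A. Auslender, R. Shefi and M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. SIAM J. Optim., 2010.
\bibitem{at} A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim., 2006.
\bibitem{bhr} P. Bartlett, E. Hazan and A. Rakhlin. Adaptive online gradient descent. NeurIPS, 2007.
\bibitem{chaud} S. Chaudhary and D. Kalathil. Safe online convex optimization with unknown linear safety constraints. AAAI, 2022.
\bibitem{duchi} J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
\bibitem{huang} R. Huang, T. Lattimore, A. Gy\"orgy and C. Szepesv\'ari. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. JMLR, 2017.
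\bibitem{first} S. Hutchinson and M. Alizadeh. Safe online convex optimization with first-order feedback. American Control Conference, 2024.
\bibitem{multi} S. Hutchinson and M. Alizadeh. Safe online convex optimization with multi-point feedback. L4DC, 2024. arXiv:2407.11471.
\bibitem{polyak} S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. ICML, 2025.
\bibitem{linear} S. Hutchinson, T. Chen and M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786, 2024.
\bibitem{kerger} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
\bibitem{kiwiel} K. Kiwiel. Proximity control in bundle methods for convex nondifferentiable minimization. Math. Program., 1990.
\bibitem{lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.
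\bibitem{lindeng} Z. Lin and Q. Deng. Faster accelerated first-order methods for convex optimization with strongly convex function constraints. NeurIPS, 2024.
\bibitem{mahdavi} M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR, 2012.
\bibitem{mham} Z. Mhammedi. Online convex optimization with a separation oracle. arXiv preprint, 2024.
\bibitem{nest} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{peng} Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{usm} I. Usmanova, Y. As, M. Kamgarpour and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
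\bibitem{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:alg}}\label{apx:alg}

When analyzing one iteration, we omit its index and mark the next iteration by a superscript $+$.

\subsection{Proof of Proposition~\ref{prop:probe}}

Each played point equals $(1-\alpha)y+\alpha w$ for some $w\in r\Bb\subseteq\Yc$. It therefore lies in $\Yc$, within distance $\alpha D$ of $y$. By smoothness, each forward difference is within $L\delta/2$ of the corresponding partial derivative at $y'$. Since $r\le D$, for $\phi\in\{f_t,g\}$ we have
\begin{equation}\label{eq:err}
\|\tilde\nabla\phi-\nabla\phi(y)\|\le\tfrac12\sqrt dL\delta+L\alpha D\le2\sqrt dL\alpha D .
\end{equation}
Let $\hat m(u)=g(y)+\nabla g(y)^\top(u-y)$. Then
\[
m(u)+\omega/2-\hat m(u)=g(y')-\hat m(y')+(\tilde\nabla g-\nabla g(y))^\top(u-y').
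\]
The right side has absolute value at most $\frac12L\alpha^2D^2+2\sqrt dL\alpha D^2\le\omega/2$. Hence $\hat m-\omega\le m\le\hat m$ on $\Xc$, which gives \eqref{eq:model}.

Projection onto $G\Bb$ does not increase the error in \eqref{eq:err} for $\phi=f_t$. Strong convexity and the Lipschitz bound therefore give \eqref{eq:lin}, with error $\alpha D(G+2\sqrt dLD)\le GD/T$. \qed

\subsection{Proof of Proposition~\ref{prop:safe}}

Define
\[
a_t=\Big[125+\frac{v_t}{\sigma_t}\Big]_+,\qquad b_t=\frac{\|z_t-x_t\|}{\eta_tG},\qquad E_t=a_t+\frac{b_t^2}{2\tau_t^2}.
\]
All iterates lie in $\Xc$. We prove by induction that
\begin{equation}\label{eq:inv}
g(x_t)\le v_t,\qquad a_t\le9,\qquad E_t\le18,\qquad g(y_t)\le0 .
\end{equation}
These hold for $t=1$ by \eqref{eq:init}. They imply $b_t\le6\tau_t$, and so $\|z_t-y_t\|=(1-1/\tau_t)b_t\eta_tG\le6(\tau_t-1)\eta_tG$. Now assume \eqref{eq:inv} in the current round.

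\paragraph{One-step inequalities.}
With $[h]_+$ replaced by $\pi h$, the objective in step 3 is strongly convex with parameter $1/\eta+\mu+M\lambda=\gamma^2/\eta$. Also $h\le g+125\sigma$ by \eqref{eq:model}. After dropping $\frac\mu2\|z^+-y\|^2$, the three-point inequality gives, for every $u\in\Xc$,
\begin{equation}\label{eq:three}
\begin{split}
&\ell^\top(z^+-u)+\frac{\tau}{L\eta}[h(z^+)]_++\frac{\|z^+-z\|^2}{2\eta}+\frac{\gamma^2\|z^+-u\|^2}{2\eta}\\
&\qquad\le\frac{\|z-u\|^2}{2\eta}+\frac\mu2\|y-u\|^2+\lambda\big(g(u)+125\sigma\big).
\end{split}
\end{equation}
Put
\[
c=\frac{\|z^+-z\|}{\eta G},\qquad B=\frac{\|z^+-x\|}{\eta^+G},\qquad P=\frac{[h(z^+)]_+}\sigma+\frac{c^2}{2\tau}.
\]
Take $u=x$ in \eqref{eq:three} and divide by $\eta G^2$. The linear term is at least $-B/\gamma\ge-B$. The term containing $\mu$ equals $\mu\eta b^2/(2\tau^2)\le18\mu\eta\le1/2$. Thus
\begin{equation}\label{eq:key}
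\tau P+\frac{B^2}2-B\le\frac{b^2}2+\pi\tau a+\frac12 .
\end{equation}

The candidate anchor $x'=x+(z^+-x)/\tau$ satisfies $x'-y=(z^+-z)/\tau$. Since $m(x)\le g(x)\le v$, \eqref{eq:model} gives $g(x')\le v'$. The definition of $v'$ also gives
\begin{equation}\label{eq:cand}
125+\frac{v'}\sigma\le\Big(1-\frac1\tau\Big)a+\frac{P+1/2}\tau .
\end{equation}
In both branches of step 5, $g(x^+)\le v^+\le-116\sigma$. As $\sigma^+\le\sigma$ and $v^+<0$, we have $a^+\le[125+v^+/\sigma]_+\le9$.

\paragraph{Energy in a move.}
Let $w=B/\tau$. Here $b^+=(\tau-1)w$ and $\tau^+\ge\tau-1/2$. Hence $b^+/\tau^+\le(1-\frac1{2\tau})w$, and so $(b^+/\tau^+)^2\le(1-\frac3{4\tau})w^2$. Using \eqref{eq:cand}, and then \eqref{eq:key} divided by $\tau^2$,
\[
E^+\le a+\frac{P-a}\tau+\frac1{2\tau}+\frac{w^2}2-\frac{3w^2}{8\tau}\le E+\frac{1+w-3w^2/8}\tau .
\]
If $w\ge4$, this is at most $E$. If $w<4$, then directly $E^+\le9+w^2/2<18$.

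\paragraph{Energy in a stay.}
The left side of \eqref{eq:cand} exceeds $9$, while $a\le9$. Therefore
\begin{equation}\label{eq:stay}
P>17/2 .
\end{equation}
Substituting into \eqref{eq:key} and using $\tau\ge1$ gives
\begin{equation}\label{eq:stay2}
\frac{B^2}2-B\le\frac{b^2}2+(9\pi-8)\tau .
\end{equation}
In particular, $(B-1)^2\le36\tau^2+2\tau+1\le39\tau^2$. Thus $w:=b^+/\tau^+=B/(\tau+\pi)$ is at most $1+\sqrt{39}<15/2$. If $w<2$, then $E^+\le11$. If $2\le w\le15/2$, substitute $B=w(\tau+\pi)$ in \eqref{eq:stay2} to get
\begin{align*}
\frac{b^2}2-\frac{w^2\tau^2}2&\ge\tau\big(\pi w^2+9(1-\pi)-1-w\big)+\frac{w^2\pi^2}2-w\pi\\
&\ge\tau\big(\min\{w^2,9\}-w-\tfrac32\big)\ge0 .
\end{align*}
So $b^+/\tau^+\le b/\tau$. Since $a^+\le a$, we get $E^+\le E$.

\paragraph{The next probe.}
By \eqref{eq:key} and $B-B^2/2\le1/2$, we have $\tau P\le\tau^2E+1\le19\tau^2$. Hence $P\le19\tau$ and $c\le7\tau$. The distance $\|x^+-y\|$ is $c\eta G/\tau$ in a move and $b\eta G/\tau$ in a stay, so it is at most $7\eta G$. Since $E^+\le18$, we also have $\|y^+-x^+\|\le6\eta^+G$. Thus $\|y^+-y\|\le13\eta G$.

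Finally, $\tau^+\ge2\tau/3$ and $m(x^+)\le g(x^+)\le-116\sigma$. Because $y^+=(1-1/\tau^+)x^++z^+/\tau^+$,
\[
125+\frac{m(y^+)}\sigma\le9+\frac P{\tau^+}\le\frac{75}2 .
\]
The upper model in \eqref{eq:model} now gives $125+g(y^+)/\sigma\le\frac{75}2+\frac{169}2+\frac12<125$. So $g(y^+)<0$, and the induction is complete. \qed

\subsection{Proof of Proposition~\ref{prop:warm}}

We omit the bars within an iteration. Suppose that $y$ is feasible and $g(x)\le v$, as is true initially. Then \eqref{eq:model} gives $g(x^+)\le v^+$. The three-point inequality gives, for $u\in\Xc$,
\begin{equation}\label{eq:w1}
\theta m(z^+)+\tfrac{L\theta^2}2\big(\|z^+-z\|^2+\|z^+-u\|^2\big)\le\theta g(u)+\tfrac{L\theta^2}2\|z-u\|^2,
\end{equation}
and therefore
\begin{equation}\label{eq:w2}
v^++\tfrac{L\theta^2}2\|z^+-u\|^2\le(1-\theta)v+\theta g(u)+\tfrac{L\theta^2}2\|z-u\|^2+\omega .
\end{equation}

Let $p=\theta(z-x)$, $w=\theta(z^+-x)$ and $F=v+\frac L2\|p\|^2$. Since $p^+=(1-\theta)w$, taking $u=x$ in \eqref{eq:w2} gives $F^+\le F+\omega$. Hence $F_j\le-\epsilon+j\omega$.

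Taking $u=x$ in \eqref{eq:w1} gives $\theta m(z^+)\le\theta v+Lw^\top(p-w)$. With $\beta=2-\theta$, we have $y^+=(1-\theta)^2x+\beta\theta z^+$ and $y^+-y=\beta w-p$. So
\[
g(y^+)\le v+\beta Lw^\top(p-w)+\tfrac L2\|\beta w-p\|^2+\omega=F-\tfrac{L\beta\theta}2\|w\|^2+\omega\le0,
\]
because $N_0\omega=\epsilon$. By induction, all probes are feasible.

Let $x^\circ$ minimize $g$ on $\Xc$, and put $\Delta=-g(x^\circ)>0$. Strong convexity gives $\frac M2\|u-x^\circ\|^2\le\Delta$ for all $u\in\Yc$. Sum \eqref{eq:w2} with $u=x^\circ$. Using $L\theta^2=M$ and $\bar v_{N_0}\ge-\Delta$, we obtain
\[
\theta\sum_{j=0}^{N_0-1}(\bar v_j+\Delta)\le(\Delta-\epsilon)+\tfrac M2\|x^\circ\|^2+N_0\omega\le2\Delta .
\]
Since $\theta N_0\ge4$, the returned value satisfies $v_1\le-\Delta/2$. The diameter of $\Yc$ is therefore at most $2\sqrt{2\Delta/M}\le4\sqrt{|v_1|/M}$. \qed

\section{Proofs from Section~\ref{sec:reg}}\label{apx:reg}

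\subsection{Proof of Lemma~\ref{lem:master}}

We keep the notation of the proof of Proposition~\ref{prop:safe}. Split $y-u$ as $(y-z)+(z-z^+)+(z^+-u)$. By \eqref{eq:three}, the bound on $\|y-z\|$, and $\gamma^2/\eta\ge1/\eta^+$,
\begin{equation}\label{eq:round}
\begin{split}
\ell^\top(y-u)-\frac\mu2\|y-u\|^2\le{}&\frac{\|z-u\|^2}{2\eta}-\frac{\|z^+-u\|^2}{2\eta^+}+\lambda\big(g(u)+125\sigma\big)\\
&+\eta G^2\Big(6(\tau-1)+c-\frac{c^2}2\Big).
\end{split}
\end{equation}
Let $\Psi=\tau(\tau-1)$. We claim that
\begin{equation}\label{eq:charge}
6(\tau-1)+c-\frac{c^2}2\le\frac12+18\pi\tau+6(\Psi-\Psi^+).
\end{equation}
Note that $c-c^2/2\le1/2$ always. In a move, $\Psi-\Psi^+$ equals $\tau-3/4$ if $\tau\ge3/2$ and $\tau(\tau-1)$ otherwise. Both are at least $\tau-1$, so \eqref{eq:charge} holds.

In a stay, $\Psi^+-\Psi=\pi(2\tau-1+\pi)\le2\pi\tau$, so the right side of \eqref{eq:charge} is at least $1/2+6\pi\tau$. This suffices when $\pi=1$. When $\pi<1$, we have $[h(z^+)]_+=0$, and \eqref{eq:stay} gives $c>4\sqrt\tau$. Then $c-c^2/2\le4\sqrt\tau-8\tau\le2-6\tau$, so the left side of \eqref{eq:charge} is negative. This proves the claim.

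Insert \eqref{eq:charge} into \eqref{eq:round}, use $\pi\tau\eta G^2=\lambda\sigma$, and sum over rounds. Since $\eta_t$ is nonincreasing, $\Psi_t\ge0$ and $\Psi_1=0$,
\[
\sum_t\eta_t(\Psi_t-\Psi_{t+1})\le\sum_t(\eta_t\Psi_t-\eta_{t+1}\Psi_{t+1})\le0 .
\]
The distance terms telescope, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}

Since $\gamma^2\ge1+\pi\tau/\kappa$,
\[
1-\frac1\gamma\ge\frac12\Big(1-\frac1{\gamma^2}\Big)\ge\frac{\pi\tau}{2(\kappa+\tau)}.
\]
Let $\Phi=\eta(5\kappa+\tau)$. Both branches have $\tau^+\le\tau+\pi$, so
\[
\Phi-\Phi^+\ge\eta\pi\Big(\frac{\tau(5\kappa+\tau)}{2(\kappa+\tau)}-1\Big)=\eta\pi\Big(\frac\tau2+\frac{2\kappa\tau}{\kappa+\tau}-1\Big)\ge\frac{\eta\pi\tau}2,
\]
where the last step uses $\kappa,\tau\ge1$. Summing gives $\sum_t\eta_t\pi_t\tau_t\le2\eta_1(5\kappa+1)\le12\kappa\eta_1$. Multiplying by $G^2$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

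In both cases $\eta_1\le\hat D/(60G\sqrt\kappa)$, so $L\eta_1^2G^2\le|v_1|/225$ and \eqref{eq:init} holds. Safety follows from Propositions~\ref{prop:probe}--\ref{prop:warm}.

The warm start contributes at most $N_0GD\le5GD\sqrt\kappa$ to the regret. The errors in \eqref{eq:lin} contribute at most $GD\le GD\sqrt\kappa$. Since $g(x_*)\le0$, Lemmas~\ref{lem:master} and~\ref{lem:budget} give
\begin{equation}\label{eq:total}
R_T\le6GD\sqrt\kappa+\frac{\|x_1-x_*\|^2}{2\eta_1}+\frac{G^2}2\sum_t\eta_t+1716\,\kappa\eta_1G^2 .
\end{equation}
In case (a), the last three terms total at most
\[
\frac{\hat D^2}{2\eta_1}+\frac{\eta_1G^2}2(T+3600\kappa)=G\hat D\sqrt{T+3600\kappa}\le GD(\sqrt T+60\sqrt\kappa).
\]

In case (b), $\mu\eta_t\le1/36$ implies $1/\eta_{t+1}\ge\sqrt{1+\mu\eta_t}/\eta_t\ge1/\eta_t+\mu/3$. Thus $\eta_t\le3/(\mu(t+1))$ and $\sum_t\eta_t\le(3/\mu)\log(T+1)$. Strong convexity and bounded gradients give $\mu\|x_1-x_*\|\le2G$. The second term of \eqref{eq:total} is therefore at most $\max\{30\sqrt\kappa,36\}GD\le36GD\sqrt\kappa$. The last term is at most $29GD\sqrt\kappa$. \qed

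\section{Proofs from Section~\ref{sec:price}}\label{apx:price}

By rescaling, we may take $\Xc=\Bb$, $D=2$ and $G=1$ in all lower bounds. When $\Yc=\Bb$, the costs $f_t(x)=s_te_1^\top x$ with independent uniform signs $s_t$ give the standard bound
\begin{equation}\label{eq:rad}
\Eb R_T=\Eb\Big|\sum_ts_t\Big|\ge\sqrt{T/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}

Take $M=1$, $L=\kappa$, $\epsilon=1/2$, $r=1/4$ and $g(x)=(\|x\|^2-1)/2$. By \eqref{eq:rad}, we may assume $\kappa\ge17$. Put $J=\lfloor\sqrt{\kappa-1}/2\rfloor$. For $j=0,\dots,J$, define
\[
p_j=\frac14+\frac j{\sqrt{\kappa-1}}\le\frac34,\qquad g_j(x)=g(x)+\frac{\kappa-1}2[e_1^\top x-p_j]_+^2 .
\]
Each $g_j$ satisfies the assumptions with the same constants. It has the same value and gradient as $g$ when $e_1^\top x\le p_j$. For $j<J$, it is positive when $e_1^\top x>p_{j+1}$.

Run the player on $g$ with $f_t(x)=-e_1^\top x$. Let $t_j$ be the first round in which a played point has first coordinate above $p_j$. If $t_j=t_{j+1}\le T$, then with the same random seed the player makes the same choices on $g_j$ through round $t_j$, and violates $g_j$. Each of these $J$ events thus has probability at most $1/4$.

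Let $N=\min\{T,\lfloor J/2\rfloor\}$. If $t_J\le N$, then $1\le t_0\le\dots\le t_J\le N$, so at least $J/2$ of the events occur. By Markov's inequality, this has probability at most $1/2$. Otherwise each of the first $N$ rounds contributes at least $1/4$ to the regret. No round contributes negatively, so $\Eb R_T\ge N/8$. Taking the larger of this bound and \eqref{eq:rad} proves the theorem. \qed

\subsection{A Chain Function}

For orthonormal vectors $w,u_1,\dots,u_N$ and $\zeta>0$, put $u_0=w/\sqrt N$ and
\[
Q(x)=\frac18\sum_{j=1}^N\big[(u_{j-1}-u_j)^\top x-2\zeta\big]_+^2 .
\]
We use four properties of this function.
\begin{enumerate}
\item[(Q1)] $Q$ is convex and $1$-smooth, because $\sum_j((u_{j-1}-u_j)^\top x)^2\le4\|x\|^2$. The same holds for a sum of chains with mutually orthogonal spans.
\item[(Q2)] $Q$ vanishes on multiples of $q=w+N^{-1/2}\sum_{j=1}^Nu_j$, and $\|q\|^2=2$.
\item[(Q3)] The $j$th term vanishes if $|u_{j-1}^\top x|\le\zeta$ and $|u_j^\top x|\le\zeta$.
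\item[(Q4)] If $u_N^\top x\le\zeta$, then $Q(x)\ge[w^\top x-3\zeta N^{3/2}]_+^2/(8N^2)$.
\end{enumerate}
For (Q4), the $N$ positive parts sum to at least $[w^\top x/\sqrt N-3\zeta N]_+$ by telescoping. The Cauchy--Schwarz inequality then gives the claim.

\subsection{Proof of Theorem~\ref{thm:cvx}}

\paragraph{Part (a).}
If $T<\sqrt\chi$, always play the origin, which gives $R_T\le GDT\le GD(\chi T)^{1/3}$. Otherwise put $K=\sqrt T+12(\chi T)^{1/3}\ge12\sqrt\chi$. Run Algorithm 1 with $x_1=0$, $v_1=-\epsilon$ and $\eta_1=D/(GK)$. The step size is constant and $\sigma_t=\chi\epsilon/K^2\le\epsilon/144$. So \eqref{eq:init} holds and the player is safe.

Let $\beta=143\chi/K^2\le1$ and $u=(1-\beta)x_*$. By convexity, $g(u)\le-\beta\epsilon=-143\sigma_t$, so the last sum in Lemma~\ref{lem:master} is nonpositive. Also $f_t(u)-f_t(x_*)\le\beta GD$. With \eqref{eq:lin}, this gives
\[
R_T\le GD\Big(\frac K2+\frac T{2K}+\frac{143\chi T}{K^2}+1\Big)\le GD\big(\sqrt T+7(\chi T)^{1/3}+1\big).
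\]

\paragraph{Part (b).}
Take $\epsilon=1/2$ and $L=\chi/8$. The constraint $g\equiv-1/2$ and \eqref{eq:rad} give the $\sqrt T$ term. Let
\[
N=\min\Big\{T,\Big\lfloor\Big(\frac{L^2}{144T}\Big)^{1/3}\Big\rfloor\Big\}.
\]
If $N=0$, then $(\chi T)^{1/3}=\Oc(\sqrt T)$ and we are done. Otherwise put $I=\lfloor T/N\rfloor$ and $\zeta=\sqrt N/(3L)$. Note that $N^2\sqrt I\le L/12$.

Draw a uniformly random orthonormal frame in $e_1^\perp$, ordered as
\[
w_1,u_{1,1},\dots,u_{1,N},\ \dots,\ w_I,u_{I,1},\dots,u_{I,N}.
\]
It has at most $2T$ vectors. Let $Q_i$ be the chain formed from the $i$th group, let $q_i$ be its vector in (Q2), and set
\[
g(x)=e_1^\top x-\frac12+L\sum_{i=1}^IQ_i(x).
\]
By (Q1), this is admissible with $r=\min\{1/4,(2L)^{-1/2}\}$. Divide the first $IN$ rounds into $I$ phases of length $N$. In phase $i$, use the cost $f_t(x)=-\frac12(e_1+w_i)^\top x$. The remaining costs are zero.

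Consider first a simulated game. In round $j$ of phase $i$, the constraint feedback omits all later chains and all terms of $Q_i$ after the $j$th. The points of that round are then determined by the player's seed and the frame vectors preceding $u_{i,j}$. Conditional on these, each remaining vector $u$ is uniform on the unit sphere of a subspace of dimension at least $d-2T-1$. For each point $x$ of that round, the standard bound on spherical caps gives
\[
\Pr(|u^\top x|>\zeta)\le2\exp\big(-(d-2T-1)\zeta^2/2\big).
\]
Take a union bound over at most $2kT^2$ pairs. For large enough $C$, with probability at least $1-1/(100T)$ all these inner products have absolute value at most $\zeta$. On this event, the omitted terms vanish by (Q3), so the simulated and true games coincide.

On the same event, every point $x$ played in phase $i$ satisfies $u_{i,N}^\top x\le\zeta$. Since $g(x)\le0$, (Q4) gives
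\[
(e_1+w_i)^\top x\le\frac12+3\zeta N^{3/2}+\max_{s\ge0}\Big(s-\frac{Ls^2}{8N^2}\Big)=\frac12+\frac{3N^2}L\le\frac12+\frac1{4\sqrt I}.
\]
In contrast, $\bar x=\frac12e_1+\frac1{2\sqrt I}\sum_iq_i$ has $\|\bar x\|^2=3/4$ and $g(\bar x)=0$. It satisfies $(e_1+w_i)^\top\bar x=\frac12+\frac1{2\sqrt I}$ for every $i$. Thus $R_T\ge N\sqrt I/8\ge\sqrt{NT}/12$ on this event. Since $R_T\ge-2T$ always,
\[
\Eb R_T\ge\sqrt{NT}/20=\Omega\big(\min\{T,(\chi T)^{1/3}\}\big).
\]
Some fixed frame attains this average. \qed

\subsection{Proof of Theorem~\ref{thm:few}}

We carry out each probe over a block of $n=\Oc(d/k)$ rounds, filling unused positions with $y'$. The probe radius is still computed from the original $G$ and $T$. We may assume $N=\lfloor T/n\rfloor\ge1$. The warm start, an incomplete final block and the approximation errors cost $\Oc(nGD\sqrt\kappa)$ in total.

Suppose the main loop receives vectors $\ell_s$ of norm at most $G'$. Run it with $G'$ in place of $G$ and $\eta_1=\hat D/(G'\sqrt{N+3600\kappa})$. Proposition~\ref{prop:safe} and Lemmas~\ref{lem:master} and~\ref{lem:budget} give safety and
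\begin{equation}\label{eq:block}
\sum_s\ell_s^\top(y_s-x_*)\le G'D(\sqrt N+60\sqrt\kappa),\qquad\|y_{s+1}-y_s\|\le\frac{13D}{\sqrt N}.
\end{equation}

For (b), take $n=\lceil(d+1)/k\rceil$ and $G'=nG$. Let $\ell_s$ be the sum of the observed cost gradients in block $s$. All played points are within $\alpha D\le D/T$ of $y_s$, so convexity and \eqref{eq:block} prove the claim.

For (a), split the coordinates into $n=\lceil d/(k-1)\rceil$ groups of size at most $k-1$. In each block, visit the groups in cyclic order from a fresh uniformly random start. In each round, play $y'$ and its perturbations along the current group. This gives the full constraint model by the end of the block.

Let $\hat\ell_s$ be $n$ times the vector of cost difference quotients collected in block $s$. By \eqref{eq:err}, the full vectors $\tilde\nabla f_t$ have norm at most $2G$ and satisfy \eqref{eq:lin} without clipping. The costs are fixed in advance and the groups are disjoint. So, conditional on earlier blocks,
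\[
\Eb\hat\ell_s=\sum_{t\in\text{block }s}\tilde\nabla f_t,\qquad\Eb\|\hat\ell_s\|^2=n\sum_{t\in\text{block }s}\|\tilde\nabla f_t\|^2\le\Gamma^2,\qquad\Gamma:=2nG .
\]
It remains to bound $\Eb\sum_s\hat\ell_s^\top(y_s-x_*)$. Safety requires a sure norm bound, which we obtain by the standard device of clipping with error feedback. Put $G'=2\Gamma$, $\xi_1=0$, and
\[
\ell_s=\Pi_{G'\Bb}(\xi_s+\hat\ell_s),\qquad\xi_{s+1}=\xi_s+\hat\ell_s-\ell_s .
\]
Then $\|\xi_{s+1}\|\le[\|\xi_s\|+\|\hat\ell_s\|-2\Gamma]_+$. Squaring and taking expectations gives
\[
\Eb\|\xi_{s+1}\|^2\le\Eb\|\xi_s\|^2-2\Gamma\,\Eb\|\xi_s\|+5\Gamma^2 .
\]
Over the $S\le N$ blocks of the main loop, this yields $\sum_{s\le S}\Eb\|\xi_s\|\le5\Gamma N/2$ and $\Eb\|\xi_{S+1}\|\le\Gamma\sqrt{5N}$. Summation by parts and \eqref{eq:block} give
\[
\Eb\sum_{s=1}^S(\hat\ell_s-\ell_s)^\top(y_s-x_*)\le D\,\Eb\|\xi_{S+1}\|+\frac{13D}{\sqrt N}\sum_{s=2}^S\Eb\|\xi_s\|=\Oc(\Gamma D\sqrt N).
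\]
Adding the first bound of \eqref{eq:block} gives $\Eb R_T=\Oc(GD(\sqrt{nT}+n\sqrt\kappa))$. \qed

\subsection{Proof of Proposition~\ref{prop:fewlow}}

Put $N=\lfloor\sqrt{\kappa-1}/8\rfloor$, $\zeta=N^{-3/2}/12$, $n=\lfloor d/(2k)\rfloor$ and $w=e_1$. We use
\[
g(x)=\tfrac12(\|x\|^2-1)+(\kappa-1)Q(x),
\]
which is admissible with $M=1$, $L=\kappa$, $\epsilon=1/2$ and $r=\kappa^{-1/2}$. The cost is $-e_1^\top x$ in the first $\min\{T,Nn\}$ rounds and zero afterwards.

We choose the chain by simulating the player for $N$ stages of $n$ rounds each, omitting rounds beyond $T$. In stage $j$, answer as if $u_i^\top x=0$ for all $i\ge j$. At the end of that stage, choose a unit vector $u_j$ orthogonal to $e_1,u_1,\dots,u_{j-1}$ and to all points of the stage, with $|u_j^\top x|\le\zeta$ at all earlier points. The orthogonality conditions leave a subspace of dimension at least $d/2-N\ge d/4$. A random unit vector in it fails the last condition with probability at most $Nd\exp(-d\zeta^2/8)$, which is less than $1$ for large enough $C$. So $u_j$ exists.

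By (Q3), every simulated answer agrees with the final $g$. Each point played in these stages has $u_N^\top x\le\zeta$. Feasibility and (Q4) then give
\[
e_1^\top x\le3\zeta N^{3/2}+\frac{2N}{\sqrt{\kappa-1}}\le\frac12 .
\]
By (Q2), the point $q/\sqrt2$ is feasible and has first coordinate $1/\sqrt2$. Hence $R_T\ge\frac15\min\{T,Nn\}$. \qed

\end{document}
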